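# Control Constraints, Frequency Modulation, and the Limits of Finite-Harmonic Tests for Periodic Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the optimal steady-state control lies on the boundary of the control constraint set, the generalized $\Pi$ test looks for improvement using a bias and one sinusoid. We ask whether a fixed number $N$ of sinusoids, at freely chosen frequencies, detects every improvement that is not marginal. The worst-case loss is determined exactly for every $N$. The worst case is taken over stable plants of arbitrary order, without side constraints, whose $\Pi$ matrix has prescribed bounds. The control set is a closed convex cone or a compact convex set. For one nonnegative control with $\max\Pi=1$ and $\min\Pi=1-\gamma$, a plant-independent number of sinusoids suffices if $\gamma>2$. If $1<\gamma<2$, no fixed number of sinusoids, or of pulses per period, suffices, even when the available improvement is nearly the largest that the bounds permit.

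## I. INTRODUCTION

Consider the process

$$\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U_c,\qquad x(0)=x(\tau),\tag{1.1}$$

with the average cost

$$J=\frac1\tau\int_0^\tau \tilde f(x(t),u(t))\,dt.\tag{1.2}$$

The problem is *locally proper* at an optimal steady state $(\bar x,\bar u)$ if periodic solutions arbitrarily close to it have lower cost.

The usual criterion for this is the $\Pi$ test [2]–[4]. When $\bar u$ is interior to $U_c$ and the multiplier is unique, different frequencies contribute independently to the second variation, and one sinusoid is enough. Boundary controls were studied in [5] for constraints given by inequalities. Bernstein [1] treated convex constraint sets and nonunique multipliers. His necessary condition [1, Theorem 4.1] involves the whole Fourier series of the control variation. His generalized $\Pi$ test [1, Theorem 5.1] retains one sinusoid, together with a bias that keeps the control in $U_c$.

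The constraint couples the frequencies, so this truncation can lose information. For a fixed plant the loss disappears as more sinusoids are admitted, and one expects a barely proper problem to need many of them. The question of this paper is the uniform one. *If periodic control improves performance by a definite margin, can this be detected with a number of sinusoids that depends only on the margin?* The frequencies, amplitudes, and phases may all be adapted to the plant.

The closest earlier results concern the gain of a linear system on nonnegative inputs. Ebihara *et al.* [6], [7] showed that it is at least $1/\sqrt2$ times the unrestricted gain, and they derived plant-dependent lower bounds from harmonic inputs. The use of added harmonics to enlarge a single fundamental is the subject of Fejér's extremal problem [8]; see [9, Problem 5] for freely chosen harmonics. We know of no earlier determination of the loss when all $N$ frequencies are adapted to the plant.

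We show that the answer is negative, and we find the exact worst case for every $N$. There are plants on which $N$ sinusoids achieve essentially no more than they would against a single resonance. On the same plants, a frequency-modulated control does almost as well as if the plant resonated at every frequency. This happens even with one input, although the plants constructed for that case have very high order. With many inputs, order proportional to $N$ is enough.

The proof rests on the fact that a weak modulation moves energy into sidebands in proportion to the *square* of the frequency. Squares violate the triangle inequality, and this can be used to destroy linear relations among frequencies. The same violation underlies the quantum-mechanical inequalities of Wigner [10] and Leggett and Garg [11]. Amplifying a small violation by products and then passing from a torus to the circle is a standard device; compare [12]. The resulting frequency sets recall Erdős' graphs, which are locally bipartite but globally far from bipartite [13].

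Section II formulates the problem, and Section III states the main theorem. Section IV treats one-sided controls. Examples and concluding remarks appear in Sections V and VI. Appendix A contains the modulation construction, and Appendices B and C contain the remaining proofs.

## II. GENERAL NOTATION AND PROBLEM FORMULATION

Let $j\triangleq\sqrt{-1}$ and $\mathbb T\triangleq\mathbb R/2\pi\mathbb Z$. The Euclidean norm is $|\cdot|$, and $|\cdot|_1$ is the sum of absolute values. Time averages are written $\langle\cdot\rangle$, and $\|v\|^2\triangleq\langle|v|^2\rangle$. A hat denotes Fourier coefficients, and $z_+\triangleq\max(z,0)$.

Let $f$ and $\tilde f$ be $C^2$, and let $(\bar x,\bar u)$ be an optimal steady state with $\bar u\in\mathbb R^m$. A bar denotes evaluation there. Put $A\triangleq\bar f_x$, $B\triangleq\bar f_u$, and $V\triangleq U_c-\bar u$. Define $L\triangleq\tilde f+\lambda^Tf$, where $\lambda$ is determined by $\bar L_x=0$.

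*Assumption 2.1:* There are no side constraints, $A$ is Hurwitz, and $\bar L_u=0$.

*Assumption 2.2:* $V$ is either a compact convex set containing $0$ or a closed convex cone other than $\{0\}$.

With $G(\omega)\triangleq(j\omega I-A)^{-1}B$, define

$$\Pi(\omega)\triangleq G(\omega)^*\bar L_{xx}G(\omega)+G(\omega)^*\bar L_{xu}+\bar L_{ux}G(\omega)+\bar L_{uu}.$$

A *variation* is a bounded measurable periodic function $v:\mathbb R\to V$. Write

$$v(t)\sim\nu_0+\sum_{i\ge1}\operatorname{Re}\nu_ie^{j\omega_it},\tag{2.1}$$

where the $\omega_i$ are distinct and positive. We call $v$ an *$N$-tone variation* if at most $N$ of $\nu_1,\nu_2,\dots$ are nonzero. Define

$$Q(v)\triangleq\nu_0^T\Pi(0)\nu_0+\frac12\sum_{i\ge1}\nu_i^*\Pi(\omega_i)\nu_i.\tag{2.2}$$

By [1, Corollary 4.1], the problem is locally proper if $Q(v)<0$ for some variation. The generalized $\Pi$ test is the case of one tone.

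Let $J_N$ be the infimum of $Q$ over $N$-tone variations, and let $J_\infty$ be its infimum over all variations. *When $V$ is a cone, all infima are taken subject to $\|v\|=1$.* The Fejér means of a variation take values in $V$ and converge to it in mean square. Hence $J_N\downarrow J_\infty$ for each fixed problem.

*Remark 2.1:* Abnormality alone never requires many tones. Suppose $\bar u$ is interior and the general condition [1, (4.1)] fails. Its left side is the maximum, over a compact multiplier set, of a function linear in the multiplier. Truncate the Fourier series and apply Carathéodory's theorem for cones. This preserves the failure with no more tones than the dimension of the span of the multipliers. Scaling down then restores the control constraint. The same argument is familiar in input design [14]. It is the final scaling that fails at the boundary.

## III. WORST-CASE LOSS OF THE $N$-TONE TEST

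Fix real symmetric matrices $R\ge0$ and $W\ge0$. Let $\mathcal C(R,W)$ be the class of problems, of any order, that satisfy Assumption 2.1, have the given set $V$, and obey

$$R-W\le\Pi(\omega)\le R=\Pi(0),\qquad\omega>0,\tag{3.1}$$

with $\Pi(\omega_0)=R-W$ for some $\omega_0>0$.

Two plant-independent forms bracket $Q$. Let $\nu$ be the coefficient of $v$ at frequency $1$, taken to be zero if that frequency is absent. Define

$$Q^{\rm res}(v)\triangleq\langle v^TRv\rangle-\tfrac12\nu^*W\nu,\tag{3.2}$$

$$Q^{\rm id}(v)\triangleq\langle v^TRv\rangle-\tfrac12\sum_{i\ge1}\nu_i^*W\nu_i.\tag{3.3}$$

The first describes a single resonance. The second describes an ideal plant that resonates at every nonzero frequency. Let $J_N^{\rm res}$ be the infimum of $Q^{\rm res}$ over $N$-tone variations, and let $J^{\rm id}$ be the infimum of $Q^{\rm id}$ over all variations.

The worst cases are banks of oscillators with a common damper. For a finite nonempty set $\mathcal K$ of positive integers and $\eta>0$, consider

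$$\ddot q_k+k^2q_k=u-y\quad(k\in\mathcal K),\qquad y=\eta\sum_{k\in\mathcal K}\dot q_k,\tag{3.4}$$

$$\tilde f=\tfrac12(u^TRu-y^TWy),\qquad U_c=V,\tag{3.5}$$

where $q_k\in\mathbb R^m$.

When $u=0$, the oscillator energy has derivative $-|y|^2/\eta$. Since the frequencies are distinct, $y\equiv0$ forces the state to vanish. Thus $A$ is Hurwitz. Every steady state has $y=0$, so the origin is an optimal steady state. Direct calculation gives

$$\Pi=R-hW,\qquad h(\omega)\triangleq\frac{\eta^2Z(\omega)^2}{1+\eta^2Z(\omega)^2},\qquad Z(\omega)\triangleq\sum_{k\in\mathcal K}\frac{\omega}{k^2-\omega^2}.\tag{3.6}$$

Here $0\le h\le1$, $h(0)=0$, and $h=1$ on $\mathcal K$. The problem therefore belongs to $\mathcal C(R,W)$. Its average cost under the control $v$ is exactly $Q(v)/2$.

**Theorem 3.1:** Let $V$ satisfy Assumption 2.2, and let $N\ge1$. Every problem in $\mathcal C(R,W)$ satisfies

$$J_N\le J_N^{\rm res},\qquad J_\infty\ge J^{\rm id}.\tag{3.7}$$

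For every $\epsilon>0$, there is a problem of the form (3.4), (3.5) for which both

$$J_N\ge J_N^{\rm res}-\epsilon\qquad\text{and}\qquad J_\infty\le J^{\rm id}+\epsilon.\tag{3.8}$$

Consequently,

$$\sup_{\mathcal C(R,W)}(J_N-J_\infty)=J_N^{\rm res}-J^{\rm id}.\tag{3.9}$$

The bounds (3.7) follow at once from $Q(v(\omega_0\,\cdot))\le Q^{\rm res}(v)$ and $Q\ge Q^{\rm id}$. The content of the theorem is that one plant nearly attains both. This is proved in Appendix B.

## IV. THE $\Pi$ TEST FOR ONE-SIDED CONTROLS

Let $V=[0,\infty)$. Define $\rho_N$ to be the supremum, over nonzero $N$-tone variations, of the fraction of $\|v\|^2$ carried by one tone. For one tone the constraint is $|\nu_1|\le\nu_0$, so $\rho_1=1/3$.

If $z$ is a tone of any nonnegative variation $v$, then

$$\|z\|^2=\langle vz\rangle\le\|v\|\,\|z_+\|=\|v\|\,\|z\|/\sqrt2.\tag{4.1}$$

Equality holds for $v=(\cos t)_+$. Taking Fejér means of this function shows that $\rho_N\uparrow1/2$.

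For $R=1$ and $W=\gamma$, we have $J_N^{\rm res}=1-\gamma\rho_N$. Also $J^{\rm id}=1-\gamma$, because the bias of a narrow pulse carries a negligible fraction of its energy. We obtain the following result.

**Corollary 4.1:** Let $V=[0,\infty)$, $\gamma>1$, and $N\ge1$.

1) Suppose Assumption 2.1 holds, $\Pi\le1$ on $[0,\infty)$, and $\Pi(\omega_0)\le1-\gamma$ for some $\omega_0>0$. If $\gamma\rho_N>1$, an $N$-tone variation establishes local properness.

2) For every $\epsilon>0$, some problem (3.4), (3.5) in $\mathcal C(1,\gamma)$ satisfies

$$J_\infty\le1-\gamma+\epsilon,\qquad J_N\ge1-\gamma\rho_N-\epsilon.\tag{4.2}$$

Thus one tone suffices for $\gamma>3$, and a number depending only on $\gamma$ suffices for $\gamma>2$. For $1<\gamma<2$, the full test can succeed by almost $\gamma-1$ while every $N$-tone test fails by at least $1-\gamma/2-\epsilon$. Neither margin depends on $N$.

At a boundary it is natural to try pulses in place of sinusoids. Say that $v$ has *at most $N$ peaks* if each set $\{v>a\}$ consists of at most $N$ intervals per period. This includes every train of $N$ rectangular pulses, with arbitrary heights and widths.

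**Theorem 4.1:** The problem in part 2) of Corollary 4.1 can be chosen so that, in addition,

$$Q(v)\ge(1-\gamma/2-\epsilon)\|v\|^2\tag{4.3}$$

for every variation with at most $N$ peaks.

*Remark 4.1:* For these plants, $Q(v)=\|v\|^2-\gamma\|y\|^2$, and the unrestricted gain from $u$ to $y$ is $1$. The gain on nonnegative inputs is arbitrarily close to $1$. Yet inputs with $N$ tones or $N$ peaks certify at most $1/\sqrt2+o(1)$. No method confined to such inputs can therefore guarantee a better approximation factor than the universal bound of [6], [7].

With many one-sided inputs, the same loss occurs at much lower order.

**Theorem 4.2:** For each $\epsilon>0$ there is a constant $c$ with the following property. For every $N$, there is a stable strictly proper system of order at most $cN$, with finitely many inputs, one output $y$, and gain at most $1+\epsilon$, such that:

1) $\|y\|^2\ge(1-\epsilon)\|u\|^2$ for some nonzero, componentwise nonnegative periodic input;

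2) $\|y\|^2\le(1/2+\epsilon)\|u\|^2$ for every componentwise nonnegative $N$-tone input.

For the cost $\frac12(|u|^2-\gamma y^2)$ with $1<\gamma<2$, the number of tones needed can thus grow at least in proportion to the order. Both theorems are proved in Appendix C.

## V. EXAMPLES

The first example is the last one in [1, Section VI], with its unconstrained input set to zero. Then $V=[0,\infty)$ and

$$\Pi(\omega)=1-\frac{3\omega^2}{\omega^4-\omega^2+1}.$$

This problem belongs to $\mathcal C(1,3)$, exactly at the threshold for one tone, and $J_1=0$. The evaluation in [1] omits the factor $1/2$ in (2.2), but its conclusion is correct. Indeed, the two-tone variation

$$v=(\cos t+1/\sqrt2)^2=1+\sqrt2\cos t+\tfrac12\cos2t$$

gives $Q(v)=1-2+1/104<0$.

The second example shows that the loss also affects the size of the improvement at an interior steady state. Let $V=[-1,1]$, $R=0$, and $W=1$. A square wave gives $J^{\rm id}=-1$. No tone has amplitude exceeding $4/\pi$, and Fejér means of the square wave approach this amplitude. Hence

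$$J_1^{\rm res}=-\tfrac12,\qquad J_N^{\rm res}\downarrow-8/\pi^2.$$

By Theorem 3.1, the fraction of the optimal improvement that $N$ tones can guarantee tends to $8/\pi^2$, and not to $1$.

The last example illustrates the mechanism. Replace a waveform $w(t)$ by

$$w(t+\delta\sin s_1+\dots+\delta\sin s_M),$$

where the $s_i$ are independent phases and $\delta$ is small. This respects every pointwise control constraint. The $k$th harmonic splits into lines indexed by $(k,\zeta)$, with $\zeta\in\mathbb Z^M$. For large $M$, nearly all its energy lies on lines with $|\zeta|_1\approx Mk^2\delta^2/2$.

Doubling a typical line of the fundamental gives $|\zeta|_1\approx M\delta^2$. A typical line of the second harmonic has $|\zeta|_1\approx2M\delta^2$. So these two groups of lines retain almost all of their energy, but no line of the second group is twice a line of the first. Appendix A applies this idea repeatedly to all linear relations.

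## VI. CONCLUDING REMARKS

The two extensions of the $\Pi$ test made in [1] behave differently. At an interior steady state, nonunique multipliers require only a bounded number of tones. At a boundary steady state no plant-independent bound exists, even with one input, one multiplier, and a fixed margin.

We have not determined how the required number of tones grows with the order of a *single-input* plant. The construction in Appendix A makes no attempt at economy, and it does not preclude efficient tests for plants of moderate order.

## APPENDIX A

This Appendix constructs the frequency sets. A set $E$ is *symmetric* if $E=-E$. A finite set of nonzero vectors is *free* if it becomes linearly independent when each vector is identified with its negative.

*Lemma A.1:* Let $E\subset\mathbb Z^d\setminus\{0\}$ be finite and symmetric, and let $\epsilon>0$. There exist $d'\ge1$, a continuous map $\phi:\mathbb T^{d'}\to\mathbb R^d$, and a finite symmetric set $E'\subset E\times\mathbb Z^{d'}$ with the following properties.

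1) For each $\xi\in E$, the function $g_\xi\triangleq e^{j\xi\cdot\phi}$ satisfies
$$\sum_{\zeta:\,(\xi,\zeta)\in E'}|\hat g_\xi(\zeta)|^2\ge1-\epsilon.$$

2) If the projection $\Gamma\subset E$ of a set $\Gamma'\subset E'$ is not free, then $\operatorname{rank}\Gamma'>\operatorname{rank}\Gamma$.

*Proof:* Write $e^{jz\sin s}=\sum_l\chi_l(z)e^{jls}$. The numbers $|\chi_l(z)|^2$ form a probability distribution on $\mathbb Z$. Define the even function

$$\mu(z)\triangleq\sum_l|l|\,|\chi_l(z)|^2.$$

Parseval's identity for the derivative gives $\sum l^2|\chi_l(z)|^2=z^2/2$. Also $|\chi_{\pm1}(z)|^2=z^2/4+O(z^4)$. Therefore

$$\mu(z)=z^2/2+O(z^4).\tag{A.1}$$

Call $C=\{\xi_1,\dots,\xi_k\}\subset E$ a *circuit* if it is minimally linearly dependent, is not of the form $\{\xi,-\xi\}$, and satisfies

$$r_1\xi_1+\dots+r_k\xi_k=0,\qquad r_i>0.\tag{A.2}$$

Every nonfree subset of $E$ contains a circuit after suitable changes of sign. If there are no circuits, take $\phi=0$ and $E'=E\times\{0\}$.

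For a given circuit, let $r_1$ be the smallest coefficient and put $r\triangleq r_2+\dots+r_k$. Then $r>r_1$. This is clear for $k\ge3$, and for $k=2$ it holds because $\xi_1\ne-\xi_2$.

Since $\xi_2,\dots,\xi_k$ are independent, there is $a_C\in\mathbb R^d$ with $a_C\cdot\xi_i=\delta$ for $i\ge2$. By (A.2), $a_C\cdot\xi_1=-\delta r/r_1$. Since $r^2/r_1>r$, (A.1) shows that

$$r_1\mu(a_C\cdot\xi_1)>\sum_{i\ge2}r_i\mu(a_C\cdot\xi_i)$$

for small $\delta>0$. Fix such an $a_C$ for every circuit. There are finitely many circuits, so for some $\kappa>0$ they all satisfy

$$r_1[\mu(a_C\cdot\xi_1)-\kappa]>\sum_{i\ge2}r_i[\mu(a_C\cdot\xi_i)+\kappa].\tag{A.3}$$

Give each circuit its own block of $M$ angles, and set

$$\phi(s)\triangleq\sum_Ca_C\sum_{l=1}^M\sin s_{C,l}.$$

Let $E'$ consist of the pairs $(\xi,\zeta)$, with $\xi\in E$, whose blocks $\zeta^C\in\mathbb Z^M$ all satisfy

$$\big|\,|\zeta^C|_1/M-\mu(a_C\cdot\xi)\big|\le\kappa.\tag{A.4}$$

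This set is finite and symmetric. Under the distribution $|\hat g_\xi|^2$, the coordinates of $\zeta$ are independent. Those in block $C$ are identically distributed, with mean absolute value $\mu(a_C\cdot\xi)$. The law of large numbers gives 1) for large $M$.

To prove 2), suppose that $\Gamma$ is not free and that the ranks agree. Then the projection is injective on the span of $\Gamma'$. Choose a circuit $C\subset\Gamma\cup(-\Gamma)$ and lifts $(\xi_i,\zeta_i)\in\Gamma'\cup(-\Gamma')$. Injectivity and (A.2) give $\sum r_i\zeta_i=0$. Hence

$$r_1|\zeta_1^C|_1\le\sum_{i\ge2}r_i|\zeta_i^C|_1,$$

which contradicts (A.3) and (A.4). $\square$

*Proposition A.1:* Let $w:\mathbb T\to\mathbb R^m$ be a trigonometric polynomial, and let $W\ge0$, $N\ge1$, and $0<\epsilon<1$. There exist a continuous function $F:\mathbb T^d\to\mathbb R^m$, with the same range and distribution as $w$, and a finite nonempty symmetric set $E\subset\mathbb Z^d\setminus\{0\}$ such that

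$$\sum_{\xi\in E}\hat F(\xi)^*W\hat F(\xi)\ge(1-\epsilon)\sum_{k\ne0}\hat w(k)^*W\hat w(k).\tag{A.5}$$

Moreover, for every $\Gamma\subset E$ with at most $N$ elements, there is a linear functional $\sigma$ with

$$\sigma(\xi)\in\{1,-1\},\qquad\xi\in\Gamma.\tag{A.6}$$

*Proof:* Start with $F_0=w$ and $E_0=\{\pm1,\dots,\pm K\}$, where $K\ge1$ bounds the degree of $w$. For $l=0,\dots,N-1$, apply Lemma A.1 to $E_l$ with tolerance $\epsilon/N$, obtaining $\phi_l$ and $E_{l+1}$. Put

$$F_{l+1}(\vartheta,s)\triangleq F_l(\vartheta+\phi_l(s)).$$

Translation in $\vartheta$ preserves range and distribution. Also $\hat F_{l+1}(\xi,\zeta)=\hat F_l(\xi)\hat g_\xi(\zeta)$. Thus $F=F_N$ and $E=E_N$ satisfy (A.5).

Let $\Gamma$ be nonempty, with projections $\Gamma_l\subset E_l$. The set $\Gamma_0$ has rank one. If none of $\Gamma_0,\dots,\Gamma_{N-1}$ were free, the rank would rise at every step. This would give $\operatorname{rank}\Gamma\ge N+1$, which is impossible.

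So some $\Gamma_l$ is free, and there is a linear functional taking the values $\pm1$ on it. Composing this functional with the projection gives (A.6). $\square$

## APPENDIX B

We now prove (3.8). By time scaling and Fejér approximation, choose a $V$-valued trigonometric polynomial $w$ of period $2\pi$ with $Q^{\rm id}(w)<J^{\rm id}+\epsilon/2$. In the cone case take $\|w\|=1$.

Apply Proposition A.1, with $\max(N,2)$ in place of $N$ and a sufficiently small tolerance, so that

$$\int_{\mathbb T^d}F^TRF-\sum_{\xi\in E}\hat F(\xi)^*W\hat F(\xi)<J^{\rm id}+\epsilon.\tag{B.1}$$

All integrals over compact groups use normalized Haar measure.

For a large integer $p$, let $\ell_p\triangleq(1,p,\dots,p^{d-1})$. Each fixed nonzero $\xi\in\mathbb Z^d$ satisfies

$$\xi\cdot\ell_p\ne0\quad\text{for all large }p.\tag{B.2}$$

In particular, $\xi\mapsto\xi\cdot\ell_p$ is eventually injective on $E\cup\{0\}$.

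Consider (3.4), (3.5) with $\mathcal K_p\triangleq\{|\xi\cdot\ell_p|:\xi\in E\}$. Call a frequency *resonant* if its distance from $\mathcal K_p$ is less than $1/p$. The function $Z$ in (3.6) is bounded on the other frequencies. We may therefore choose $\eta$ so that $h\le1/p$ at all nonresonant frequencies. Denote the resulting form and infima by $Q^p$, $J_N^p$, and $J_\infty^p$.

*The unrestricted test.* Let $u_p(t)\triangleq F(t\ell_p)$, which is a variation. For every continuous $\Phi$ on $\mathbb T^d$,

$$\langle\Phi(t\ell_p)\rangle\to\int\Phi.$$

This holds for characters by (B.2), and in general by uniform approximation. It follows that

$$\langle u_p^TRu_p\rangle\to\int F^TRF,\qquad\|u_p\|\to\|w\|,\qquad\hat u_p(\xi\cdot\ell_p)\to\hat F(\xi).$$

Since $h\ge0$ and $h=1$ on $\mathcal K_p$, (B.1) gives $\limsup J_\infty^p<J^{\rm id}+\epsilon$.

*The $N$-tone test.* It remains to prove

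$$\liminf_{p\to\infty}J_N^p\ge J_N^{\rm res}.\tag{B.3}$$

Along a subsequence, choose $N$-tone variations $v^p$, normalized in the cone case, for which $Q^p(v^p)$ tends to the left side. Allowing zero coefficients, give each of them exactly $N$ distinct positive frequencies $\omega^p=(\omega_1^p,\dots,\omega_N^p)$.

The coefficients are bounded and $E$ is finite. By passing to a further subsequence and using a diagonal argument, we may assume the following.

1) The coefficients converge to $\nu_0,\nu_1,\dots,\nu_N$.

2) The set $\mathcal I$ of resonant indices is constant. For each $i\in\mathcal I$, a fixed $\xi_i\in E$ satisfies $|\omega_i^p-\xi_i\cdot\ell_p|<1/p$.

3) For each $r\in\mathbb Z^N$, the number $r\cdot\omega^p$ is either eventually zero or eventually nonzero.

The bounds on $h$ give

$$\lim Q^p(v^p)\ge q\triangleq\nu_0^TR\nu_0+\frac12\sum_{i=1}^N\nu_i^*R\nu_i-\frac12\sum_{i\in\mathcal I}\nu_i^*W\nu_i.\tag{B.4}$$

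Let $\Lambda$ be the group of $r\in\mathbb Z^N$ for which $r\cdot\omega^p$ is eventually zero. Define

$$\mathbb H\triangleq\{\vartheta\in\mathbb T^N:e^{jr\cdot\vartheta}=1\text{ for all }r\in\Lambda\},\qquad P(\vartheta)\triangleq\nu_0+\sum_{i=1}^N\operatorname{Re}\nu_ie^{j\vartheta_i}.$$

By 3), the Fourier coefficients of the distribution of $t\omega^p$ converge to the indicator of $\Lambda$. These distributions therefore converge weakly to Haar measure on $\mathbb H$.

By 1), the distance of $P(t\omega^p)$ from $V$ tends to zero uniformly in $t$. Thus $\int_{\mathbb H}\operatorname{dist}(P,V)=0$. Since $P$ is continuous and $V$ is closed,

$$P(\mathbb H)\subset V.\tag{B.5}$$

Because the frequencies are distinct and positive, the functions $1,e^{\pm j\vartheta_1},\dots,e^{\pm j\vartheta_N}$ are orthonormal on $\mathbb H$.

Choose $\sigma$ satisfying (A.6) for $\{\xi_i:i\in\mathcal I\}$. Suppose $r\in\Lambda$ is supported in $\mathcal I$. By 2), the integer $(\sum r_i\xi_i)\cdot\ell_p$ has modulus at most $|r|_1/p$ for large $p$, so it is eventually zero. By (B.2), $\sum r_i\xi_i=0$, and hence $\sum r_i\sigma(\xi_i)=0$.

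It is therefore consistent to prescribe a rational linear functional on $\mathbb Q^N$ that vanishes on $\Lambda$ and equals $\sigma(\xi_i)$ on the $i$th coordinate vector for $i\in\mathcal I$. That is, there exists $\beta\in\mathbb Q^N$ with

$$\beta\perp\Lambda,\qquad|\beta_i|=1\quad(i\in\mathcal I).\tag{B.6}$$

For $\vartheta\in\mathbb H$, put $v_\vartheta(t)\triangleq P(\vartheta+t\beta)$. By (B.5) and (B.6), this is an $N$-tone variation. Its coefficient at frequency $1$ is

$$\sum_{\beta_i=1}\nu_ie^{j\vartheta_i}+\sum_{\beta_i=-1}\overline{\nu_i}\,e^{-j\vartheta_i}.$$

Translation invariance and orthonormality now give

$$\int_{\mathbb H}Q^{\rm res}(v_\vartheta)\,d\vartheta=\nu_0^TR\nu_0+\frac12\sum_{i=1}^N\nu_i^*R\nu_i-\frac12\sum_{|\beta_i|=1}\nu_i^*W\nu_i\le q.$$

In the compact case, the integrand is at least $J_N^{\rm res}$. In the cone case, it is at least $J_N^{\rm res}\|v_\vartheta\|^2$, and $\int_{\mathbb H}\|v_\vartheta\|^2\,d\vartheta=1$. In both cases $q\ge J_N^{\rm res}$. This proves (B.3), so (3.8) holds for all large $p$. $\square$

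## APPENDIX C

*Proof of Theorem 4.1:* Use the plants of Appendix B. Let $v\ge0$ have period $2\pi/\omega$, at most $N$ peaks, and $\|v\|=1$. Let $\nu_i$ be its coefficient at frequency $i\omega$.

Consider a union of at most $N$ intervals occupying a fraction $b$ of the period. The $i$th exponential Fourier coefficient of its indicator has modulus at most $\min(b,N/(\pi i))$. Write $b(a)$ for the fraction occupied by $\{v>a\}$. Then

$$\frac{|\nu_i|}{2}\le\int_0^\infty\min\Big(b(a),\frac N{\pi i}\Big)da\le\sqrt{\frac N{\pi i}}.$$

The last step is the Cauchy–Schwarz inequality, since the middle expression is the integral of $v$ over a set of normalized measure at most $N/(\pi i)$. Thus

$$\tfrac12|\nu_i|^2\le N/i.\tag{C.1}$$

Fix $i_0$ and let $p\ge3$. For each $k\in\mathcal K_p$, the sum of $1/i$ over $i>i_0$ with $|i\omega-k|<1/p$ is at most

$$\frac1{i_0}+\log\frac{p+1}{p-1}\le\frac1{i_0}+\frac3p.$$

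By (C.1), the resonant harmonics above $i_0$ carry energy at most $N|E|(1/i_0+3/p)$.

Suppose that $i,i'\le i_0$ are both resonant, with corresponding points $\xi,\xi'\in E$. The integer $(i'\xi-i\xi')\cdot\ell_p$ has modulus less than $2i_0/p$. For $p$ large in terms of $i_0$ and $E$ alone, (B.2) forces $i'\xi=i\xi'$. Applying (A.6) to $\{\xi,\xi'\}$ gives $i=i'$.

So at most one harmonic with $i\le i_0$ is resonant. By (4.1), it carries energy at most $1/2$. Altogether,

$$\frac12\sum_ih(i\omega)|\nu_i|^2\le\frac12+N|E|\Big(\frac1{i_0}+\frac3p\Big)+\frac1p.$$

Choosing first $i_0$ and then $p$ large proves (4.3). $\square$

*Proof of Theorem 4.2:* Let $0<\delta<1$, $M\triangleq\lceil N/\delta\rceil$, and $K\triangleq\lceil M/\delta\rceil$. Let $\Theta\subset\mathbb T$ be the subgroup of order $2K+1$.

Index the inputs by $\theta\in\Theta^M$, and write $\mathbf E$ for the average over $\theta$. After a common rescaling of the inputs, we may use $\mathbf E|u|^2$ as the squared norm. For $1\le k\le K$, define the unit vectors

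$$b_k(\theta)\triangleq M^{-1/2}\sum_{a=1}^Me^{-jk\theta_a}.$$

Consider the real stable system of order $2K$ given by

$$H(s)u\triangleq\sum_{k=1}^K\left[\frac{\eta\,\mathbf E(\overline{b_k}u)}{s-jk+\eta}+\frac{\eta\,\mathbf E(b_ku)}{s+jk+\eta}\right].$$

For $\omega\ge0$, let $k$ be an element of $\{1,\dots,K\}$ nearest to $\omega$. As $\eta\to0$, the following holds uniformly in $\omega$ and in unit vectors $u$:

$$H(j\omega)u=\frac{\eta}{j(\omega-k)+\eta}\,\mathbf E(\overline{b_k}u)+o(1).\tag{C.2}$$

In particular, $H(0)=o(1)$, and the gain is at most $1+o(1)$.

For 1), let input $\theta$ be the sum of the degree-$K$ Fejér kernels centered at $\theta_1,\dots,\theta_M$. Its bias is $M$, and its tone coefficients are

$$2\Big(1-\frac k{K+1}\Big)\sqrt M\,b_k.$$

The tones have total energy at least $MK/2$, while the bias has energy $M^2\le\delta MK$. By (C.2), $\|y\|^2/\|u\|^2\ge(1+2\delta)^{-1}-o(1)$.

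For 2), let $u\ge0$ have tones $(\omega_i,\nu_i)$, $i\le N$, and let $k_i$ be nearest to $\omega_i$. Put

$$\alpha_i\triangleq\mathbf E(\overline{b_{k_i}}\nu_i),\qquad z(t)\triangleq\sum_i\operatorname{Re}\alpha_ib_{k_i}e^{j\omega_it}.$$

Then

$$\|y\|^2\le\|z\|^2+o(1)\|u\|^2,\qquad\|z\|^2=\langle\mathbf E\,uz\rangle\le\|u\|\,\|z_+\|.\tag{C.3}$$

For fixed $t$, we have $z(t)=M^{-1/2}\sum_ag(\theta_a)$. Here $g$ is a real trigonometric polynomial of mean zero with at most $N$ frequencies in $\{1,\dots,K\}$. Orthogonality on $\Theta$ gives $\max g^2\le2N\,\mathbf Eg^2$.

Thus $z(t)$ is a sum of independent centered variables, each bounded by $\sqrt{2\delta}$ times the standard deviation of the sum. By Lindeberg's theorem, any sequence of such sums, normalized to variance one, converges in law to a standard normal variable as $\delta\to0$. Their second moments also converge, so their squares are uniformly integrable. Hence

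$$\mathbf Ez_+(t)^2\le(\tfrac12+e(\delta))\,\mathbf Ez(t)^2,$$

where $e(\delta)\to0$ independently of $N$, $g$, and $t$. By (C.3), $\|z\|^2\le(\frac12+e(\delta))\|u\|^2$.

Choose $\delta$ in terms of $\epsilon$, and then choose $\eta$ small. Since $2K=O(N/\delta^2)$, the theorem follows. $\square$
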